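# On the rate of the mean field limit for kernels on labelled particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for many-particle systems can be studied by letting the number $M$ of particles tend to infinity. Fiedler, Herty and Trimpe do this for kernels that ignore the particle labels in each argument separately. The Gaussian kernel, like most standard kernels, is invariant only when both arguments are relabelled together. The limit of such a kernel is a function of a joint distribution in dimension $2d$ instead of $d$, and Lipschitz continuity yields only the sampling rate $M^{-1/(2d)}$. First, we show that positive semidefiniteness undoes this doubling: for $d\ge3$, every Lipschitz limit kernel has the rate $M^{-1/d}$. Next, we determine the rate that holds for all such kernels simultaneously, which is $M^{-(d+1)/(d(d+2))}$ for $d\ge2$. Both rates are sharp. Finally, we transfer them to Support Vector Machines, with constants independent of the size of the data set.

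## 1 Introduction

A snapshot of $M$ particles with states in $X\subseteq\mathbb R^d$ is a point of $X^M$, so learning from snapshots with a Support Vector Machine (SVM) requires a kernel $k_M$ on $X^M$. The limit $M\to\infty$ of such kernels was introduced in [2], and Fiedler, Herty and Trimpe [1] showed that the SVMs converge along with them. These works assume that $k_M$ is unchanged when one of its arguments is permuted. The kernel then sees two empirical measures on $X$. For independent particles and $d\ge3$, these converge at the rate $M^{-1/d}$ [4, 5].

However, snapshots often show the same particles at different times, and the labels record which particle went where. Standard kernels use the labels. For example,
$$\exp\big(-\|\vec x-\vec y\|_2^2/M\big),\qquad \exp\big(-\|\vec x-\vec y\|_1/M\big),\qquad (1+\vec x\cdot\vec y/M)^p$$
are invariant only under a joint permutation of both arguments, cf. [3]. A kernel with this weaker symmetry sees the empirical measure of the pairs $(x_i,y_i)$, which lives in dimension $2d$. This suggests the following question.

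*Does keeping the labels double the dimension in the rate of the mean field limit?*

To our knowledge, the best bound available under a Lipschitz assumption as in [1] comes from applying [4, 5] on $X^2$. It is $M^{-1/(2d)}$ for $d\ge2$, and it is optimal for general Lipschitz functionals. Faster rates are known for functionals that are smooth in the measure [7], and for kernels built on Hilbertian embeddings of distributions [8, 9]. Empirical transport costs adapt to the simpler of two measures [10], but this requires one of them to have low complexity. We assume no smoothness of the kernel and nothing about the distribution. The improvement comes from positive semidefiniteness.

**Contributions** 1) We show that the dimension does not double for any fixed kernel (Theorem 3.1). 2) If the kernel may be chosen after seeing the particles, the effective dimension is exactly $d+\frac d{d+1}$ for $d\ge2$ (Theorem 3.3). Lower bounds for both results are given in Proposition 3.4. 3) We obtain the same rates, again with lower bounds, for the optimal values of SVMs (Theorem 4.1). The worst-case errors are as follows.

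| | $d=2$ | $d\ge3$ |
|---|---|---|
| Lipschitz functionals [4, 5] | $M^{-1/4}$ | $M^{-1/(2d)}$ |
| All Lipschitz kernels simultaneously | $M^{-3/8}$ | $M^{-(d+1)/(d(d+2))}$ |
| One Lipschitz kernel | $M^{-1/2}$, up to logarithms | $M^{-1/d}$ |

For $d=1$, both kernel rates are $M^{-1/2}$. Complete proofs are in the supplementary material.

## 2 Jointly symmetric kernels in the mean field limit

**Setup and preliminaries** Let $\emptyset\ne X\subseteq[0,1]^d$ be compact and let $|\cdot|$ be the maximum norm. We give $X^2$ the sum metric and write $d_{\mathrm{KR}}$ for the Kantorovich–Rubinstein metric on $\mathcal P(X)$ and $\mathcal P(X^2)$. A *kernel* is a real, symmetric, positive semidefinite function. The letters $c,C$ denote positive constants depending only on $d$. For $\vec x,\vec y\in X^M$, put
$$\hat\pi[\vec x,\vec y]=\frac1M\sum_{i=1}^M\delta_{(x_i,y_i)}.$$
If the pairs are independent with law $\pi$, we denote this measure by $\hat\pi_M$.

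**The mean field limit** Fix $L>0$. We call a kernel $k_M$ on $X^M$ *admissible* if, for all permutations $\sigma$ and all arguments,
$$k_M(\sigma\vec x,\sigma\vec y)=k_M(\vec x,\vec y),\qquad |k_M(\vec x,\vec y)-k_M(\vec x',\vec y)|\le\frac LM\sum_{i=1}^M|x_i-x_i'|.\tag{1}$$
For suitable $L$, this includes the kernels of [1] and the three examples above. We say that $k_M$ *converges in mean field* to $K:\mathcal P(X^2)\to\mathbb R$ if
$$\delta_M:=\sup_{\vec x,\vec y\in X^M}|k_M(\vec x,\vec y)-K(\hat\pi[\vec x,\vec y])|\longrightarrow0.\tag{2}$$
In the three examples, $\delta_M=0$.

For $X$-valued random variables $\xi,\eta$, write $K[\xi,\eta]=K(\mathrm{Law}(\xi,\eta))$. Let $\mathcal K_L$ be the set of all $K$ such that, on every probability space, $K[\cdot,\cdot]$ is a kernel and
$$|K[\xi,\eta]-K[\xi',\eta]|\le L\,\mathbb E|\xi-\xi'|.\tag{3}$$
Such a $K$ is $L$-Lipschitz for $d_{\mathrm{KR}}$. The limit kernels of [1] are those that depend only on the two marginals. We call $K$ *polynomial* if $K(\pi)=\int k_R\,d\pi^{\otimes R}$ for some $R$ and some admissible $k_R$.

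**Proposition 2.1.** 1) Every uniformly bounded sequence of admissible kernels has a subsequence converging in mean field to an element of $\mathcal K_L$. Every $K\in\mathcal K_L$ is the limit of the admissible kernels $K\circ\hat\pi$. 2) Polynomial kernels belong to $\mathcal K_L$, and every $K\in\mathcal K_L$ is a pointwise limit of polynomial kernels.

Polynomial kernels have a convenient feature map, given by Hoeffding's decomposition [11]. Related tensor expansions appear in the work of Schoenberg [12] and, for couplings, of Neretin [13].

**Lemma 2.2.** Let $K$ be polynomial. There are Hilbert spaces $\mathcal H_0,\dots,\mathcal H_R$ and, for each $\mu\in\mathcal P(X)$, continuous maps $\Psi_n^\mu:X^n\to\mathcal H_n$ with $\mu$-mean zero in each variable, such that
$$K(\pi)=\sum_{n=0}^R\int\langle\Psi_n^\mu(\vec x),\Psi_n^\nu(\vec y)\rangle\,d\pi^{\otimes n}$$
whenever $\pi$ has marginals $\mu,\nu$.

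For a random variable $\zeta$ on $(\Omega,P)$ with law $\mu$, define
$$\Phi_n(\zeta)(\omega_1,\dots,\omega_n)=\Psi_n^\mu(\zeta(\omega_1),\dots,\zeta(\omega_n)).$$
Then $\Phi=(\Phi_n)_n$ takes values in $\mathcal F(\Omega)=\bigoplus_nL^2(P^{\otimes n};\mathcal H_n)$, and
$$K[\xi,\eta]=\langle\Phi(\xi),\Phi(\eta)\rangle.\tag{4}$$

## 3 Rates of convergence in the mean field limit

**A fixed kernel** Define
$$r_1(M)=M^{-1/2},\qquad r_2(M)=M^{-1/2}\log^3(2M),\qquad r_d(M)=M^{-1/d}\quad(d\ge3).$$
Our main result is the following.

**Theorem 3.1.** For all $K\in\mathcal K_L$, $\pi\in\mathcal P(X^2)$ and $M\ge1$,
$$\big(\mathbb E\,|K(\hat\pi_M)-K(\pi)|^2\big)^{1/2}\le CL\,r_d(M).$$

In other words, for $d\ge3$ a kernel that uses the labels has the same worst-case rate as one that sees only the marginals.

The proof modifies the sample so that its marginals become exact. Lemma 2.2 then applies with the same maps $\Psi_n^\mu,\Psi_n^\nu$ to the sample and to $\pi$. The modification makes particles dependent when they lie in a common cell. The next lemma shows that the features put little weight on such collisions, even if the cells are unrelated to the geometry of $X$.

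For a finite family $\mathcal A$ of disjoint events in $\Omega$, let $\mathrm{col}_{\mathcal A}(\omega_1,\dots,\omega_n)$ count the ordered pairs $a\ne a'$ for which $\omega_a,\omega_{a'}$ lie in the same member of $\mathcal A$.

**Lemma 3.2.** Let $d\ge2$, let $K$ be polynomial, and let $\zeta$ be an $X$-valued random variable on $(\Omega,P)$. If all members of $\mathcal A$ have probability at most $s\in(0,1]$, then
$$\sum_n\int\sqrt{\mathrm{col}_{\mathcal A}}\;\|\Phi_n(\zeta)\|^2\,dP^{\otimes n}\le CL\,\tau(s),$$
where $\tau(s)=s^{1/d}$ for $d\ge3$ and $\tau(s)=s^{1/2}\log^2(2/s)$ for $d=2$.

**All kernels simultaneously** A kernel fitted to the data calls for a uniform bound. Put
$$d_*=d+\frac d{d+1},\qquad u_d(M)=M^{-1/\max\{2,d_*\}}.$$

**Theorem 3.3.** For all $\pi\in\mathcal P(X^2)$ and $M\ge1$,
$$\mathbb E\sup_{K\in\mathcal K_L}|K(\hat\pi_M)-K(\pi)|\le CL\,u_d(M).$$

**Optimality** All lower bounds hold for a single distribution.

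**Proposition 3.4.** Let $X=[0,1]^d$ and let $\pi$ be uniform on $X^2$.

1. There is $K\in\mathcal K_1$, bounded by $1$, such that for all $M$ the error $\mathbb E|K(\hat\pi_M)-K(\pi)|$ is at least $c\,r_d(M)$ if $d\ne2$, and at least $c\sqrt{\log M/M}$ if $d=2$.
2. For every $\pi'\in\mathcal P(X^2)$ supported on at most $M$ points, there is $K\in\mathcal K_1$, bounded by $1$, with $|K(\pi')-K(\pi)|\ge cM^{-1/d_*}$.
3. If positive semidefiniteness is dropped from the definition of $\mathcal K_1$, a single $K$ can have error at least $cM^{-1/(2d)}$ for all $M$.

Thus Theorem 3.3 is sharp in every dimension, and Theorem 3.1 is sharp apart from the power of the logarithm for $d=2$. Since $d_*>d$, the second item also shows that for $d\ge2$ Theorem 3.1 cannot be obtained by bounding the distance from $\hat\pi_M$ to $\pi$ in any metric for which the class $\mathcal K_1$ is uniformly Lipschitz.

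## 4 Support Vector Machines on labelled particles

**Statistical learning setup** Let $\xi_0,\dots,\xi_N$ be $X$-valued random variables with an arbitrary joint law, for instance the states of a typical particle at $N+1$ times. Take $M$ independent copies of this vector, and collect the copies of $\xi_n$ in the snapshot $\vec x_n\in X^M$. The index $0$ marks a test input.

Let $\lambda>0$, and let $\ell_1,\dots,\ell_N:\mathbb R\to\mathbb R_{\ge0}$ be convex, $L_\ell$-Lipschitz losses, into which the outputs have been absorbed. Writing $H_{k_M}$ and $H_K$ for the reproducing kernel Hilbert spaces of $k_M$ and $K[\cdot,\cdot]$, define
$$\mathcal R_M^*(k_M)=\min_{f\in H_{k_M}}\frac1N\sum_{n=1}^N\ell_n(f(\vec x_n))+\lambda\|f\|^2,\qquad \mathcal R^*(K)=\min_{f\in H_K}\frac1N\sum_{n=1}^N\ell_n(f(\xi_n))+\lambda\|f\|^2.$$
Denote the minimizers by $f_M^*$ and $f^*$.

**Empirical SVM solutions** The next result is a quantitative counterpart of [1, Proposition 4.3] for jointly symmetric kernels. None of its bounds depends on $N$.

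**Theorem 4.1.** Let $K\in\mathcal K_L$, let $k_M$ be admissible, and put $\varepsilon_M=\delta_M+CL\,r_d(M)$, with $\delta_M$ as in (2).

1. We have $\mathbb E|\mathcal R_M^*(k_M)-\mathcal R^*(K)|\le L_\ell^2\varepsilon_M/(4\lambda)$.
2. If all $\ell_n$ have $L_\ell'$-Lipschitz derivatives for some $L_\ell'>0$, then
$$\mathbb E|f_M^*(\vec x_0)-f^*(\xi_0)|\le\frac{L_\ell}{2\lambda}\Big(1+\sqrt{L_\ell'\|K\|_\infty/(8\lambda)}\Big)\varepsilon_M.$$
3. We have $\mathbb E\sup_{K\in\mathcal K_L}|\mathcal R_M^*(K\circ\hat\pi)-\mathcal R^*(K)|\le CLL_\ell^2\,u_d(M)/\lambda$.

The order in $M$ is optimal in item 3 and, for $d\ne2$ and $\delta_M=0$, in item 1.

**Remark 4.2.** Suppose the particles interact, but each snapshot can be coupled to the independent one, jointly over $n$, with expected average particle distance $O(M^{-1/2})$. This is the usual propagation of chaos estimate [17]. By (3), the Gram entries then change by $O(LM^{-1/2})$ in expectation, uniformly in $K$. Hence items 1 and 3 keep their rates.

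## 5 Conclusion

We determined the sampling rates of Lipschitz kernels on labelled particles. For a fixed kernel, the labels do not change the exponent. For a kernel chosen from the data, they cost less than one additional dimension. For $d=2$, the power of the logarithm in Theorem 3.1 remains open between $1/2$ and $3$. It would also be interesting to know whether, on every compact metric space, the error of a fixed kernel is bounded by the expected $d_{\mathrm{KR}}$-errors of the two marginals.

# Supplementary Material

## A Proofs

We write $\mathbb B=\{0,1\}^{\mathbb N}$ and call a sequence of independent fair bits *uniform*. Two auxiliary results, Lemmas B.1 and B.2, are proved in Section B.

### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* A polynomial kernel is an expectation of $k_R$ over $R$ independent copies of the probability space. It is therefore a kernel, and (1) gives (3).

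By (1), $k_M$ is a symmetric function of the pairs $(x_i,y_i)$. It is $L$-Lipschitz in $\hat\pi$, since optimal transport between two $M$-point empirical measures is attained by a permutation. By [1, Proposition 2.1], a uniformly bounded, uniformly Lipschitz sequence of symmetric functions on the powers of a compact metric space has a subsequence with a Lipschitz mean field limit. Apply this on $X^2$ and call the limit $K$.

Since $\hat\pi_M\to\pi$ almost surely, $\int k_M\,d\pi^{\otimes M}\to K(\pi)$ along the subsequence. So $K$ is a pointwise limit of polynomial kernels, and hence lies in $\mathcal K_L$.

Conversely, for $K\in\mathcal K_L$, the function $K\circ\hat\pi$ is $K[\cdot,\cdot]$ on the uniform probability space $\{1,\dots,M\}$. It is thus admissible, and the preceding paragraph applies to it. ∎

*Proof of Lemma 2.2.* Let $\varphi:X^R\to H$ be the canonical feature map of $k_R$, which is continuous. Let $E_i$ integrate the $i$-th variable against $\mu$. For $S\subseteq\{1,\dots,R\}$, put
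$$\varphi_S^\mu=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i\,\varphi.$$
This function depends only on the variables in $S$ and has mean zero in each of them. Moreover, $\varphi=\sum_S\varphi_S^\mu$. For $S\ne S'$, integrating over a pair with index in $S\triangle S'$ gives
$$\int\langle\varphi_S^\mu(\vec x),\varphi_{S'}^\nu(\vec y)\rangle\,d\pi^{\otimes R}=0.$$
So we can take $\mathcal H_n=H^{\binom Rn}$ and $\Psi_n^\mu=(\varphi_S^\mu)_{|S|=n}$, listing the variables of each $S$ in increasing order. ∎

### A.2 Proofs for Section 3

*Proof of Lemma 3.2.* Enlarging $\Omega$, we may assume that $\zeta=g(U)$, with $U$ uniform and $g$ as in Lemma B.1. Let $P_l$ be the conditional expectation on $L^2(\Omega)$ given the first $l$ bits of $U$. For an operator $A$ on $L^2(\Omega)$, let $A^{(a)}$ denote its action on the $a$-th variable. Abbreviate $\Phi_n=\Phi_n(\zeta)$ and put
$$\mathcal E(A)=\sum_n\sum_{a=1}^n\langle\Phi_n,A^{(a)}\Phi_n\rangle.$$

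**Step 1** We show that
$$\mathcal E(\mathrm{Id}-P_l)\le CL\,2^{-l/d}.\tag{5}$$
Obtain $U^t$ from $U$ by resampling, with probability $t$, all bits after the $l$-th. Then $U^t$ is uniform and $\mathbb E|g(U)-g(U^t)|\le Ct2^{-l/d}$. By Lemma 2.2,
$$K[\zeta,g(U^t)]=\sum_n\big\langle\Phi_n,(\mathrm{Id}-t(\mathrm{Id}-P_l))^{\otimes n}\Phi_n\big\rangle.$$
Differentiating at $t=0$ and using (3) gives (5). Since $\Phi_n$ has mean zero in each variable, we also get $\mathcal E(\mathrm{Id})=\mathcal E(\mathrm{Id}-P_0)\le CL$.

Let $m=\lfloor\log_2(1/s)\rfloor$ and $P_{-1}=0$. Define $D_l=P_l-P_{l-1}$ for $0\le l<m$, and $D_m=\mathrm{Id}-P_{m-1}$. These are mutually orthogonal projections with sum $\mathrm{Id}$, and the bounds above give $\mathcal E(D_l)\le CL2^{-l/d}$.

**Step 2** Let $w$ be multiplication on $L^2(\Omega^2)$ by the indicator that both variables lie in the same member of $\mathcal A$. For a fixed second variable, this event has probability at most $2^{-m}$. Also $\|P_lf\|_\infty^2\le2^l\|f\|_2^2$. Hence
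$$\|w(P_l\otimes\mathrm{Id})\|^2\le2^{l-m}.$$
By symmetry, and trivially if $l=l'=m$, we obtain
$$\|w(D_l\otimes D_{l'})\|\le2^{(\min\{l,l'\}-m)/2}\le s_ls_{l'},\qquad s_l:=2^{(l-m)/4}.$$
Put
$$\theta_l=s_l2^{l/(2d)},\qquad\Theta=\sum_{l=0}^m\theta_lD_l,\qquad Z=\sum_{l=0}^m\frac{s_l^2}{\theta_l}=\sum_{l=0}^m\theta_l2^{-l/d}.$$
The Cauchy–Schwarz inequality gives
$$\|wf\|\le\sum_{l,l'}s_ls_{l'}\|(D_l\otimes D_{l'})f\|\le Z\,\langle f,(\Theta\otimes\Theta)f\rangle^{1/2}.$$
Since $w$ is an orthogonal projection, this means $w\preceq Z^2\,\Theta\otimes\Theta$.

**Step 3** On $L^2(P^{\otimes n};\mathcal H_n)$, it follows that
$$\mathrm{col}_{\mathcal A}\preceq Z^2\sum_{a\ne a'}\Theta^{(a)}\Theta^{(a')}\preceq Z^2\Big(\sum_a\Theta^{(a)}\Big)^2.$$
The square root is operator monotone, so $\sqrt{\mathrm{col}_{\mathcal A}}\preceq Z\sum_a\Theta^{(a)}$. The sum in the lemma is therefore at most $Z\mathcal E(\Theta)\le CLZ^2$. Finally,
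$$Z=2^{-m/4}\sum_{l=0}^m2^{l(1/4-1/(2d))}.$$
This is at most $C2^{-m/(2d)}$ for $d\ge3$, and it equals $(m+1)2^{-m/4}$ for $d=2$. ∎

The next proof corrects the marginals scale by scale, as in classical matching arguments [4, 6]. Couplings between independent and exactly balanced samples are used for a different purpose in [14]. Comparing two laws through a pointwise lower bound on their ratio is familiar from [15].

*Proof of Theorem 3.1.* Changing one pair changes $K(\hat\pi_M)$ by at most $2L/M$. By the Efron–Stein inequality, its variance is at most $2L^2/M$. It remains to bound the bias.

For $d=1$, this follows from Theorem 3.3, whose proof is independent of the present one. Let $d\ge2$. By Proposition 2.1 and Fatou's lemma, it suffices to prove the theorem for polynomial $K$.

Let $g,g'$ be the maps from Lemma B.1 for the marginals $\mu,\nu$ of $\pi$. By gluing, there is a space $(\Omega,P)$ carrying uniform $U,V$ such that $(\xi,\eta)=(g(U),g'(V))$ has law $\pi$. We realize the sample through independent points $\omega_1,\dots,\omega_M$ with law $P$.

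**Step 1 (exact marginals)** Split $\{1,\dots,M\}$ into blocks whose sizes are distinct powers of two. Let $2^{J(i)}$ be the size of the block containing $i$. The *input word* of particle $i$ consists of the first $J(i)$ bits of $U(\omega_i)$.

In a block of size $2^J$, we produce *output words* in stages $j=J,J-1,\dots,1$. At stage $j$, group the particles by their first $J-j$ output bits. Inductively, each group has size $2^j$. In each group, balance the input bits at position $J-j+1$ as in Section B.2, using fresh randomness, and append the results to the output words. At the end, each word of length $J$ is the output of exactly one particle of the block.

Let $\Omega'=\{1,\dots,M\}\times\mathbb B$ carry the uniform measure. Define $\tilde U(i,t)$ as the output word of $i$ followed by $t$. For every realization of the sample and the balancing, $\tilde U$ is uniform, so $\tilde\xi=g(\tilde U)$ has law $\mu$ on $\Omega'$. The same construction for $V$ gives $\tilde\eta$ on $\Omega'$ with law $\nu$.

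**Step 2 (a reference particle)** Let $\omega\sim P$, let $I$ be a uniform index, and let $e^j$, $j\ge1$, be Bernoulli variables with the parameters $p_{2^j}\le2^{-j/2}$ of Lemma B.2, all independent. With $J=J(I)$, obtain $U^*$ from $U(\omega)$ as follows: flip bit $J-j+1$ whenever $1\le j\le J$ and $e^j=1$, and resample all bits after the $J$-th. Then $U^*$ is uniform and independent of $(I,(e^j)_j)$. Denote the law of $(\omega,I,U^*)$ by $\gamma$.

Let $j$ be the largest stage at which a flip occurs, with $j=0$ if there is none. Then $U$ and $U^*$ share their first $J-j$ bits. The flips are independent of $U$, so Lemma B.1 yields
$$\mathbb E|g(U)-g(U^*)|\le C\sum_{J:\,2^J\le M}\frac{2^J}M\sum_{j=0}^J2^{-j/2}2^{-(J-j)/d}\le C\,r_d(M).\tag{6}$$

On the reference space, let $\mathcal A_0$ consist of the events $\{I=i\}$. For $1\le j\le\log_2M$, let $\mathcal A_j$ consist of the events that prescribe a block of size $2^J\ge2^j$ for $I$, together with the first $J-j$ bits of $U^*$. For every $j\ge0$, the members of $\mathcal A_j$ are disjoint and have probability $2^j/M$. Write $\mathrm{col}_j=\mathrm{col}_{\mathcal A_j}$.

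**Step 3 (comparison with independent particles)** Draw $(I_a,t_a)$, $a=1,\dots,n$, independently from $\Omega'$ and independently of everything else. Let $\Gamma_n$ be the law of
$$\big(\omega_{I_a},I_a,\tilde U(I_a,t_a)\big)_{a\le n},$$
restricted to the event that the $I_a$ are distinct. This is a subprobability measure. Its marginal in the $\omega$-variables is at most $P^{\otimes n}$. By Step 1, its marginal in the $\mathbb B$-variables is at most the uniform product measure. Both are thus dominated by the corresponding marginals of $\gamma^{\otimes n}$.

Given $n$ reference particles, let $n_A$ be the number of those in the event $A$. With the functions $\beta$ from Lemma B.2, define
$$S_j=\sum_{A\in\mathcal A_j:\,n_A\ge1}\beta_{2^j,n_A}\big((e_a^j)_{a\text{ in }A}\big),\qquad B_n=\min\Big\{1,\ \mathrm{col}_0+\sum_{j\ge1}S_j\Big\}.$$
The flips used here are determined by $(\omega_a,I_a,U_a^*)$. We claim that
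$$\Gamma_n\ge(1-B_n)\,\gamma^{\otimes n}.\tag{7}$$

If two indices coincide, then $B_n=1$ and there is nothing to prove. So fix distinct indices, and prescribe their input and output words. At each stage, conditionally on the earlier stages, the current input bits are independent and fair, and the groups are balanced independently. The probability of the prescribed words is therefore a product over stages and groups.

The groups at stage $j$ correspond to the members of $\mathcal A_j$. By Lemma B.2, each factor is at least $1-\beta$ times its value for independent reference particles. This also covers impossible prescriptions with $n_A>2^j$, for which $\beta=1$. The product of the factors $1-\beta$ is at least $1-B_n$.

Given the indices and words, the remaining randomness has the same law under both measures. Indeed, the points in $\Omega$ are independent, each with law $P$ conditioned on its input word, and the tails are independent and uniform. This proves (7). For $n=1$ we have $B_1=0$, so $\Gamma_1=\gamma$.

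**Step 4 (a one-sided estimate)** Let $\zeta\in\{\xi,\eta\}$. On the reference space, put $F_n=\Phi_n(g(U^*))$ and $G_n=\Phi_n(\zeta)$. By (7),
$$\Gamma_n-\gamma^{\otimes n}=\Lambda_n-B_n\gamma^{\otimes n}$$
for a nonnegative measure $\Lambda_n$. By Step 3, its $\omega$-marginal and its $\mathbb B$-marginal are dominated by those of $B_n\gamma^{\otimes n}$. Now $F_n$ depends only on the $\mathbb B$-variables and $G_n$ only on the $\omega$-variables. From $2|\langle F_n,G_n\rangle|\le\|F_n\|^2+\|G_n\|^2$, we get
$$\Big|\int\langle F_n,G_n\rangle\,d(\Gamma_n-\gamma^{\otimes n})\Big|\le\int\big(\|F_n\|^2+\|G_n\|^2\big)B_n\,d\gamma^{\otimes n}.\tag{8}$$

We use $B_n\le\sqrt{\mathrm{col}_0}+\sum_{j\ge1}\min\{1,S_j\}$ and treat each $j\ge1$ separately. For the term with $F_n$, condition on $(I_a,U_a^*)_a$. For the term with $G_n$, condition on $(\omega_a,I_a,(e_a^{j'})_{j'>j})_a$. In each case, the conditioning determines the squared norm and the memberships in $\mathcal A_j$, and it is independent of $(e_a^j)_a$. By Lemma B.2, the conditional expectation of $\min\{1,S_j\}$ is at most
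$$\min\{1,2^{1-j}\mathrm{col}_j\}\le\sqrt{2^{1-j}\mathrm{col}_j}.$$
Apply Lemma 3.2 on the reference space to both $g(U^*)$ and $\zeta$. It bounds the sum of (8) over $n$ by
$$CL\sum_{0\le j\le\log_2M}2^{-j/2}\tau(2^j/M)\le CL\,r_d(M).$$
By (4), $\sum_n\int\langle F_n,G_n\rangle\,d\gamma^{\otimes n}=K[g(U^*),\zeta]$. Together with (3) and (6), this gives
$$\Big|\sum_n\int\langle F_n,G_n\rangle\,d\Gamma_n-K[\xi,\zeta]\Big|\le\varepsilon:=CL\,r_d(M).\tag{9}$$

**Step 5 (from one side to both)** Let $\mathcal G$ be the space of square integrable $\mathcal F(\Omega')$-valued functions of the sample and of the randomness in both balancing procedures. Define $T:\mathcal F(\Omega)\to\mathcal G$ by
$$(TF)_n\big((i_1,t_1),\dots,(i_n,t_n)\big)=\mathbf 1\{i_1,\dots,i_n\text{ distinct}\}\,F_n(\omega_{i_1},\dots,\omega_{i_n}).$$
This is a contraction, because distinct sample points are independent with law $P$. Regard $\Phi(\tilde\xi)$ and $\Phi(\tilde\eta)$ as elements of $\mathcal G$. Then (9) and its analogue for $V$ state that
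$$|\langle\Phi(\tilde\zeta),T\Phi(\zeta')\rangle-K[\zeta,\zeta']|\le\varepsilon\qquad\text{for }\zeta,\zeta'\in\{\xi,\eta\}.\tag{10}$$
Consider the $2\times2$ matrix
$$Q(\zeta,\zeta')=\big\langle\Phi(\tilde\zeta)-T\Phi(\zeta),\,\Phi(\tilde\zeta')-T\Phi(\zeta')\big\rangle+\big\langle\Phi(\zeta),(\mathrm{Id}-T^*T)\Phi(\zeta')\big\rangle,$$
which is positive semidefinite. Expanding it and using (4) and (10) yields
$$\big|Q(\zeta,\zeta')-\big(\mathbb EK[\tilde\zeta,\tilde\zeta']-K[\zeta,\zeta']\big)\big|\le2\varepsilon.$$
For every realization, $\tilde\zeta$ has the same law as $\zeta$, so $K[\tilde\zeta,\tilde\zeta]=K[\zeta,\zeta]$. The diagonal entries of $Q$ are therefore at most $2\varepsilon$. Positive semidefiniteness gives $|Q(\xi,\eta)|\le2\varepsilon$, and hence
$$|\mathbb EK[\tilde\xi,\tilde\eta]-K(\pi)|\le4\varepsilon.$$

Finally, $\hat\pi_M$ is the law of $(i,t)\mapsto(\xi(\omega_i),\eta(\omega_i))$ on $\Omega'$. By (3), $\Gamma_1=\gamma$ and (6), applied to both $U$ and $V$,
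$$\mathbb E|K(\hat\pi_M)-K[\tilde\xi,\tilde\eta]|\le CL\,r_d(M).$$
The last two estimates bound the bias. ∎

For the uniform bound, we combine chaining with Grothendieck's inequality, which was used for matrix classes in [16]. It states that for a real matrix $(m_{AB})$ and Hilbert space vectors $f_A,g_B$ of norm at most one,
$$\Big|\sum m_{AB}\langle f_A,g_B\rangle\Big|\le2\max_{\epsilon_A,\epsilon_B'\in\{\pm1\}}\sum m_{AB}\,\epsilon_A\epsilon_B'.$$

*Proof of Theorem 3.3.* By scaling, let $L=1$. By Proposition 2.1, the supremum may be taken over polynomial kernels. Put $\Delta=\hat\pi_M-\pi$.

**Step 1** Let $K(\pi)=\int k_R\,d\pi^{\otimes R}$. Let $\kappa_r(x,y)$ be the integral of $k_R$ when pair $r$ is fixed at $(x,y)$, the earlier pairs have law $\hat\pi_M$, and the later pairs have law $\pi$. Telescoping gives
$$K(\hat\pi_M)-K(\pi)=\int\kappa\,d\Delta,\qquad\kappa=\sum_{r=1}^R\kappa_r.$$
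By (1), $\kappa$ is $1$-Lipschitz in each variable.

Using the feature map of $k_R$, write each $\kappa_r$ as an inner product in the $L^2$ space of the other pairs. Taking the direct sum over $r$ gives $\kappa(x,y)=\langle F(x),G(y)\rangle$. Again by (1),
$$\|F(x)-F(x')\|^2\le2|x-x'|,\qquad\|G(y)-G(y')\|^2\le2|y-y'|.$$

**Step 2** Partition $X$ by the dyadic cubes of side $2^{-i}$, and let $\Pi_i$ map each nonempty cell to a fixed point in it. Put $F_0=F\circ\Pi_0$ and $F_i=F\circ\Pi_i-F\circ\Pi_{i-1}$, and define $G_j$ likewise. Let $\kappa_{ij}(x,y)=\langle F_i(x),G_j(y)\rangle$. Then
$$\Big\|\kappa-\sum_{i,j\le j_0}\kappa_{ij}\Big\|_\infty\le2^{1-j_0}.$$
The constant $\kappa_{00}$ contributes nothing. By symmetry, consider $i\le j$ with $j\ge1$. The function $\kappa_{ij}$ is constant on products $A\times B$ of cells of levels $i$ and $j$. We bound its integral in two ways.

First, $\|\kappa_{ij}\|_\infty\le C2^{-j}$ by Lipschitz continuity. Since $\mathbb E|\Delta(A\times B)|\le\sqrt{\pi(A\times B)/M}$, the Cauchy–Schwarz inequality gives
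$$\mathbb E\sup_K\Big|\int\kappa_{ij}\,d\Delta\Big|\le C2^{-j}2^{d(i+j)/2}M^{-1/2}.\tag{11}$$

Second, for $i\ge1$ we have $\|F_i(x)\|\le C2^{-i/2}$ and $\|G_j(y)\|\le C2^{-j/2}$. Apply Grothendieck's inequality to $m_{AB}=\Delta(A\times B)$. There are at most $4^{2^{dj}}$ choices of signs, and each gives a centred mean of $M$ independent $\pm1$-valued variables. The sub-Gaussian maximal inequality yields
$$\mathbb E\sup_K\Big|\int\kappa_{ij}\,d\Delta\Big|\le C2^{-(i+j)/2}2^{dj/2}M^{-1/2}.\tag{12}$$

**Step 3** Use (11) for $i\le j/(d+1)$ and (12) for the other $i$. Both geometric sums over $i$ are at most $CM^{-1/2}2^{j(d_*/2-1)}$. Therefore
$$\mathbb E\sup_K|K(\hat\pi_M)-K(\pi)|\le C2^{-j_0}+CM^{-1/2}\sum_{j=1}^{j_0}2^{j(d_*/2-1)}.$$
If $d=1$, then $d_*<2$ and we let $j_0\to\infty$. If $d\ge2$, then $d_*>2$ and we take $j_0=\lceil(\log_2M)/d_*\rceil$. ∎

*Proof of Proposition 3.4.* 1) Let $\mu_0$ be uniform on $X$, and put $f(\mu)=(1+d_{\mathrm{KR}}(\mu,\mu_0))/2$. On measures with marginals $\mu,\nu$, define $K=f(\mu)f(\nu)$. This kernel lies in $\mathcal K_1$ and is bounded by $1$. If $\hat\mu_M$ is the first marginal of $\hat\pi_M$, then
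$$K(\hat\pi_M)-K(\pi)\ge\tfrac14d_{\mathrm{KR}}(\hat\mu_M,\mu_0).$$
The expectation of this distance has order $M^{-1/2}$, $\sqrt{\log M/M}$ and $M^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$, respectively [4, 6].

2) Let $m$ be the smallest positive even integer with $m^{d(d+2)}\ge8M$. Put $h=1/m$ and $h'=h^{d+1}$, so that $h'\ge cM^{-1/d_*}$. Tile the half $\{x_1\le1/2\}$ of $X$ by $q=h^{-d}/2$ cubes $A_r$ of side $h$, and the other half by cubes $B_s$ of side $h'$. There are at least $2M$ pairs $(r,s)$.

Set $\sigma_{rs}=1$ if neither $A_r\times B_s$ nor $B_s\times A_r$ has an atom of $\pi'$ in its interior, and $\sigma_{rs}=0$ otherwise. Each atom excludes at most one pair, so at least half of the $\sigma_{rs}$ equal $1$.

Define $\phi_r=\operatorname{dist}(\cdot,\mathbb R^d\setminus A_r)/h$ and $\psi_s=\operatorname{dist}(\cdot,\mathbb R^d\setminus B_s)/h'$. These functions take values in $[0,1/2]$ and are positive on disjoint sets. They satisfy
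$$\sum_r|\phi_r(x)-\phi_r(x')|\le\frac{|x-x'|}h,\qquad\sum_s|\psi_s(x)-\psi_s(x')|\le\frac{|x-x'|}{h'}.$$
Let $\kappa_\pm$ be the kernel on $X$ with feature map
$$x\mapsto\Big(\sqrt h\,\phi_r(x)\pm\frac{h'}{\sqrt h}\sum_s\sigma_{rs}\psi_s(x)\Big)_{r\le q}.$$
Expanding $\kappa_\pm(x,y)$ gives four terms. Their Lipschitz constants in $x$ are at most $\frac12$, $\frac{h'}{2h}$, $\frac12$ and $\frac{h'q}{2h}=\frac14$. Hence $K_\pm(\rho)=\frac12\int\kappa_\pm\,d\rho$ defines elements of $\mathcal K_1$, and they are bounded by $1$. Their difference is
$$(K_+-K_-)(\rho)=h'\sum_{r,s}\sigma_{rs}\int\big(\phi_r(x)\psi_s(y)+\psi_s(x)\phi_r(y)\big)\,d\rho.\tag{13}$$
This vanishes at $\pi'$ and is at least $ch'$ at $\pi$. So one of $K_+,K_-$ has error at least $ch'/2$.

3) The function $d_{\mathrm{KR}}(\cdot,\pi)$ is symmetric and satisfies (3) with $L=1$. For small $c$, any $M$ balls of radius $cM^{-1/(2d)}$ cover at most half of $X^2$. Thus $d_{\mathrm{KR}}(\hat\pi_M,\pi)\ge cM^{-1/(2d)}/2$. ∎

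### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* For $0\le n,n'\le N$, put $G_{nn'}=K[\xi_n,\xi_{n'}]$, $G'_{nn'}=k_M(\vec x_n,\vec x_{n'})$ and $\Delta=G-G'$. Theorem 3.1 gives $\mathbb E\Delta_{nn'}^2\le\varepsilon_M^2$. Sums and matrix products below run over $1,\dots,N$.

The optimality condition gives
$$f^*=-\frac1{2\lambda N}\sum_na_nK[\cdot,\xi_n],\qquad a_n\in\partial\ell_n(f^*(\xi_n)).$$
With the convex conjugates $\ell_n^*$, Fenchel duality reads
$$\mathcal R^*(K)=\max_{\|a\|_\infty\le L_\ell}\Big(-\frac1N\sum_n\ell_n^*(a_n)-\frac{a^\top Ga}{4\lambda N^2}\Big).$$
The same formulas hold for $k_M$, with $G'$ and coefficients $a'$. Consequently,
$$|\mathcal R_M^*(k_M)-\mathcal R^*(K)|\le\frac{L_\ell^2}{4\lambda N^2}\sum_{n,n'}|\Delta_{nn'}|.$$
Items 1 and 3 now follow from Theorems 3.1 and 3.3.

For item 2, put $v=a-a'$. The derivatives $\ell_n'$ are nondecreasing and $L_\ell'$-Lipschitz, so
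$$\frac{\|v\|_2^2}{L_\ell'}\le\sum_nv_n\big(f^*(\xi_n)-f_M^*(\vec x_n)\big)=-\frac{v^\top Gv+v^\top\Delta a'}{2\lambda N}.$$
It follows that
$$v^\top Gv\le\|v\|_2\|\Delta a'\|_2-\frac{2\lambda N}{L_\ell'}\|v\|_2^2\le\frac{L_\ell'\|\Delta a'\|_2^2}{8\lambda N}\le\frac{L_\ell'L_\ell^2}{8\lambda}\sum_{n,n'}\Delta_{nn'}^2.$$
By the Cauchy–Schwarz inequality in $H_K$,
$$2\lambda N\,|f^*(\xi_0)-f_M^*(\vec x_0)|\le\sqrt{G_{00}\,v^\top Gv}+L_\ell\sum_n|\Delta_{0n}|.$$
Taking expectations proves item 2.

For optimality, take $X=[0,1]^d$, $\lambda=1$ and the hinge loss $\ell_n(t)=(1-t)_+$. If the kernel is bounded by $1$, the coefficients $a_n=-1$ satisfy the optimality condition. The optimal value is then $1-\sum_{n,n'}G_{nn'}/(4N^2)$.

With $N=1$, $\xi_1$ uniform and the kernel from Proposition 3.4(1), the error is at least $d_{\mathrm{KR}}(\hat\mu_M,\mu_0)/8$. This settles item 1, and also item 3 for $d=1$.

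For $d\ge2$, take $N=2$, independent uniform $\xi_1,\xi_2$, and the kernels $K_\pm$ for $\pi'=\hat\pi[\vec x_1,\vec x_2]$. The difference (13) vanishes on measures supported on the diagonal. The signed errors in the optimal value for $K_+$ and $K_-$ therefore differ by $(K_+-K_-)(\pi)/8\ge cM^{-1/d_*}$. ∎

## B Additional technical results

### B.1 A dyadic parametrization of probability measures

For a word $z\in\{0,1\}^l$, let $[z]\subseteq\mathbb B$ be the set of sequences beginning with $z$.

**Lemma B.1.** For every $\mu\in\mathcal P(X)$, there is a Borel map $g:\mathbb B\to X$ that sends the uniform measure to $\mu$ and satisfies
$$2^{-l}\sum_{z\in\{0,1\}^l}\operatorname{diam}g([z])\le C2^{-l/d}\qquad\text{for all }l\ge0.$$

*Proof.* Let $\chi:[0,1]\to[0,1]^d$ be a surjective, $1/d$-Hölder curve, such as the Hilbert curve. The section $x\mapsto\min\chi^{-1}(x)$ is lower semicontinuous, hence Borel. The image of $\mu$ under this section has a nondecreasing quantile function $Q$ with values in the compact set $\chi^{-1}(X)$. Let $g$ be $\chi\circ Q$, evaluated at the number with the given binary digits.

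The increments of $Q$ over the $2^l$ closed dyadic intervals of level $l$ have sum at most $1$. Hölder continuity and the concavity of $t\mapsto t^{1/d}$ give the claim. ∎

### B.2 Balancing random bits

Let $b\ge2$ be even, let $s_1,\dots,s_b$ be independent fair bits, and put $W=\sum_is_i-b/2$. To *balance* the bits, flip a uniformly chosen set of $|W|$ bits among those with the majority value. Denote the result by $\tilde s$ and the flip indicators by $e$. Put $p_b=\mathbb E|W|/b$. Since $\mathbb EW^2=b/4$, we have $0<p_b\le1/(2\sqrt b)$. Let $\mathrm{Ber}_n$ be the law of $n$ independent Bernoulli variables with parameter $p_b$.

**Lemma B.2.** For every $n\ge1$, there is a symmetric function $\beta_{b,n}:\{0,1\}^n\to[0,1]$, equal to $1$ if $n>b$, with
$$\int\beta_{b,n}\,d\mathrm{Ber}_n\le\frac{2n(n-1)}b,$$
such that for every set $S$ of $n$ positions and all $z,v\in\{0,1\}^n$,
$$\mathbb P(\tilde s_S=z,\ e_S=v)\ge(1-\beta_{b,n}(v))\,2^{-n}\,\mathrm{Ber}_n(v).$$

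*Proof.* Write $p=p_b$. By permutation invariance, $\tilde s$ is uniform on the balanced words and independent of $W$. Given $\tilde s$ and $W$, the flipped set is a uniform $|W|$-subset of the zeros of $\tilde s$ if $W>0$, and of its ones if $W<0$. Since $W$ is symmetric, for $i\ne i'$ we have
$$\mathbb P(e_i=1\mid\tilde s)=\frac{\mathbb EW_+}{b/2}=p,\qquad\mathbb P(e_i=e_{i'}=1\mid\tilde s)\le\frac{\mathbb EW_+^2}{(b/2)^2}=\frac1{2b}.$$

Define $m(0)=(1-np)_+$. Put $m(v)=(p-\frac{n-1}{2b})_+$ if $v$ has exactly one nonzero entry, and $m(v)=0$ for all other $v$. The union bound gives $\mathbb P(e_S=v\mid\tilde s)\ge m(v)$. Since $p^2\le1/(2b)$, it also gives $\mathrm{Ber}_n(v)\ge m(v)$. Moreover,
$$\sum_vm(v)\ge1-\frac{n(n-1)}{2b}.$$

Revealing the entries of $\tilde s_S$ one at a time shows that
$$\mathbb P(\tilde s_S=z)\ge2^{-n}\prod_{r=0}^{n-1}\Big(1-\frac{2r}b\Big)_+\ge2^{-n}\varrho,\qquad\varrho:=\Big(1-\frac{n(n-1)}b\Big)_+.$$
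Set $\beta_{b,n}(v)=1-\varrho\,m(v)/\mathrm{Ber}_n(v)$. The lower bound on the probability follows, and the mean of $\beta_{b,n}$ is at most $\frac{3n(n-1)}{2b}$. If $n>b$, then $\varrho=0$, so $\beta_{b,n}=1$. ∎
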